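\documentclass[12pt]{iopart}
\usepackage{amsfonts}
\usepackage{amstext}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\ve{\varepsilon}

\begin{document}

\title[Brownian motion with delayed forces]{Time reversibility and
time-averaged MSD of Brownian motion with delayed forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an overdamped particle driven by additive white noise and by
a smooth force that depends on its present position and on its positions
at finitely many fixed delays.  In any dimension, we find a necessary and
sufficient condition on the force for the trajectory to be
time-reversible, together with the explicit weight of trajectories when
it holds.  This extends Kolmogorov's potential condition and the
Boltzmann weight to delay equations.  For one delay, the condition says
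that the force is the logarithmic gradient of a positive symmetric kernel
that commutes with a Schr\"odinger operator.  If, in addition, solutions
do not explode and the weight is normalizable, a one-particle quantum
problem gives the steady state and the long-record limit of the
time-averaged mean-square displacement (TAMSD) at lag times up to the
delay.  We thus obtain exact steady states for an infinite-dimensional
family of nonlinear equations with arbitrary delay.  In one dimension, we
list all reversible polynomial forces with one delay, and we prove that a
reversible force involving two or more delays is affine unless one delay
is the sum of two (possibly equal) delays.
\end{abstract}

\maketitle

\section{Introduction}

A single recorded trajectory is often all that is known about a diffusing
object, be it a tracer in a cell, a colloid in a feedback trap or the
phase of a laser.  A record $X(u)\in\R^d$ of duration $T$ is usually
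summarized by its time-averaged mean-square displacement (TAMSD) at lag
time $t$ \cite{Qian91},
\begin{equation}
\label{eq:tamsd}
\chi_{t,T}=\frac{1}{T-t}\int_0^{T-t} du\,|X(u+t)-X(u)|^2 .
\end{equation}
To compare this curve with a model, one needs the steady state of the
model.  For a Langevin equation without memory, the basic tool is
Kolmogorov's theorem \cite{Kolmogorov37}: the trajectory is
time-reversible exactly when the force is a gradient, and the steady
state is then the Boltzmann weight.  Feedback, however, takes time
\cite{Holubec26}, and leads to equations of the form
\begin{equation}
\label{eq:sdde}
dX(u)=b\bigl(X(u),X(u-\tau_1),\ldots,X(u-\tau_n)\bigr)\,du+\sqrt{2D}\,dB(u),
\end{equation}
where $B$ is a standard Brownian motion.  The state of such a system is a
whole piece of trajectory, and the Fokker--Planck equation turns into an
infinite hierarchy.

Few steady states of Eq.~\eref{eq:sdde} are known exactly.  K\"uchler and
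Mensch solved the linear scalar equation with one delay \cite{Kuchler92},
to which some other models reduce by a change of variables
\cite{Frank01}.  Nonlinear forces have been treated by small-delay
expansions \cite{Guillouzic99}, two-state approximations
\cite{Tsimring01}, effective potentials \cite{DHuys14}, closures of the
hierarchy \cite{Loos17} and simulations \cite{Kopp23}.  There are also
general existence theorems \cite{Bosch25}.  Two exact results come closer
to ours.  Holubec and co-workers constructed equilibrium delay processes
from a linear delayed force, a nonlinear instantaneous force and a
coloured noise that obeys a fluctuation-dissipation relation
\cite{Holubec22}.  Pinsky found the invariant measure of a lattice walk
whose bias depends on its displacement over a fixed number of recent
steps \cite{Pinsky16}.  As for time reversal, forward and backward path
weights of delay equations have been compared in stochastic
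thermodynamics \cite{Rosinberg15}.  Reversibility has also been studied
for Markov chains of higher order \cite{Bacallado11} and for Markovian
evolution equations in infinite dimension \cite{Duan26}.  The latter
criteria do not apply here, because reversing a trajectory also reverses
the piece that serves as its state.  We know of no earlier description of
the forces for which Eq.~\eref{eq:sdde} is reversible.

Our starting point is the work of Andreanov and Grebenkov
\cite{Andreanov12}, who computed the distribution of $\chi_{t,T}$ for
free Brownian motion and asked about processes with memory.  The action
in their path integral couples the times $u$ and $u+t$.  They made it
local by cutting the trajectory into pieces and treating the pieces as
different particles (Shepp had used a related device for a first-passage
problem \cite{Shepp71}).  The action of Eq.~\eref{eq:sdde} is non-local
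in the same way, but the particles are now anharmonic and cannot be
decoupled.  The cutting nevertheless suffices to decide when the action
and its time reverse differ only by boundary terms.  These boundary terms
turn out to be the steady state.

In this paper, we prove the analogue of Kolmogorov's theorem for
Eq.~\eref{eq:sdde}, with any smooth force, any dimension and any finite
set of delays.  Section~\ref{sec:theory} presents the criterion, first
for one delay and then for several.  For non-explosive equations, it
identifies the steady state whenever the criterion holds and a steady
state exists.  If the criterion fails, any steady state has a strictly
positive rate of irreversibility.  We then solve the criterion completely
in four classes of one-dimensional forces.  In Sect.~\ref{sec:discussion},
we deduce the long-record TAMSD of reversible equations with one delay,
for lag times up to the delay, and we work out examples.  One of them is
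a cubic force whose noiseless dynamics has a delay-induced oscillatory
instability.  The longer proofs are given in the Appendices.

\section{Theoretical results}
\label{sec:theory}

We set $D=1/2$ (see Sect.~\ref{sec:units}).  The force
$b(x_0,x_1,\ldots,x_n)$ is an infinitely differentiable map from
$(\R^d)^{n+1}$ to $\R^d$, with $n\geq1$, and
$0=\tau_0<\tau_1<\ldots<\tau_n=\tau$.  For any function $z$ of time, we
write
\[
z^{\pm}(u)=\bigl(z(u),z(u\pm\tau_1),\ldots,z(u\pm\tau_n)\bigr).
\]
A \emph{history} is a continuous path on $[0,\tau]$.  Given a history,
Eq.~\eref{eq:sdde} has a unique solution for $u\geq\tau$, up to a
possible explosion time.  If the history is distributed according to a
measure $\mu$, we denote by $P^\mu_T$ the resulting measure on paths on
$[0,T]$.  Paths that have exploded by time $T$ are discarded.  Time
reversal is the map $(\theta X)(u)=X(T-u)$.

We call the force \emph{reversible} if there is a nonzero $\sigma$-finite
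measure $\mu$ such that $P^\mu_T$ is invariant under $\theta$ for every
$T\geq\tau$.  Infinite measures are allowed so that free Brownian motion
counts as reversible.  For a non-explosive equation with a steady state,
the definition amounts to reversibility of the stationary trajectory
(Theorem~\ref{th:steady}).  It concerns the statistics of $X$ only, and
says nothing about the energy spent by a feedback device.

Let $W_T$ be the Wiener measure on $[0,T]$ with a Lebesgue-distributed
starting point.  It is invariant under $\theta$.  Two measures are
\emph{equivalent} if they have the same null sets.  Under $W_T$, the
words ``almost surely'' and ``in probability'' refer to any equivalent
probability measure.  We use the cutting of \cite{Andreanov12} in the
following form.

\begin{lemma}
\label{lem:cut}
Let $S\subset\R$ be finite, and let $I$ be a closed interval such that
the intervals $s+I$, $s\in S$, are disjoint and lie in $[0,T]$.  Under
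$W_T$, the joint law of the pieces $Y_s(u)=X(s+u)$, $u\in I$, is
equivalent to that of independent Brownian motions with
Lebesgue-distributed starting points.
\end{lemma}

Indeed, by the Markov property, the density of the first law with respect
to the second is the product of the Gaussian propagators that join the
end of each piece to the beginning of the next.  This product is
positive and finite.

The lemma gives a meaning to a Stratonovich integral $\int F\circ dX$ in
which $F$ is a smooth function of finitely many delayed or advanced
positions.  One splits the range of integration into short intervals.  On
each of them, the trapezoidal sums converge in probability to an ordinary
Stratonovich integral of the Brownian motion $Y=(Y_s)$ \cite{Revuz}.
These integrals therefore obey the chain rule, allow shifts of the
integration variable, and change sign under time reversal.  Moreover,
distinct pieces have zero covariation.

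Given the history, the law of the solution on $[\tau,T]$ has the positive
density $\exp(\int b\cdot dX-\frac12\int|b|^2du)$ with respect to
Brownian motion.  This is Girsanov's theorem \cite{Revuz}, applied up to
the exit from a large ball whose radius is then sent to infinity.  In the
conversion to Stratonovich form, only the argument $x_0$ of $b$
contributes.  For $\mu=\rho\,W_\tau$, we thus have
$P_T^\mu=\rho(X)\,e^{M_T(X)}\,W_T$, where $\rho$ is evaluated on the
restriction of $X$ to $[0,\tau]$, and
\begin{equation}
\label{eq:M}
\fl
M_T(X)=\int_\tau^T\bigl[b(X^-)\circ dX-Q(X^-)\,du\bigr],\qquad
Q=\frac12\bigl(|b|^2+\nabla_{x_0}\cdot b\bigr).
\end{equation}
The difference $A_T(X)=M_T(X)-M_T(\theta X)$ is
\begin{equation}
\label{eq:A}
\fl
A_T(X)=\int_\tau^T\bigl[b(X^-)\circ dX-Q(X^-)\,du\bigr]
+\int_0^{T-\tau}\bigl[b(X^+)\circ dX+Q(X^+)\,du\bigr].
\end{equation}
If $0<\rho<\infty$, the measure $P_T^\mu$ is invariant under $\theta$ if
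and only if, almost surely,
\begin{equation}
\label{eq:boundary}
A_T(X)=\ln\rho(\theta X)-\ln\rho(X).
\end{equation}

\subsection{Case of one delay}

For $n=1$, we write the force as $b(y,x)$, where $y$ is the present
position and $x$ the delayed one.

\begin{theorem}
\label{th:one}
A smooth force with one delay is reversible if and only if there are a
smooth real function $U$ and a smooth kernel $h(y,x)=h(x,y)>0$ such that
\begin{equation}
\label{eq:commute}
b(y,x)=\nabla_y\ln h(y,x),\qquad H_y h=H_x h,\qquad H=-\frac12\Delta+U .
\end{equation}
In that case, one can take $\mu=\rho\,W_\tau$ with
\begin{equation}
\label{eq:rho}
\rho(X)=h\bigl(X(\tau),X(0)\bigr)\exp\left(-\int_0^\tau du\,U(X(u))\right).
\end{equation}
\end{theorem}

Here $H_y$ and $H_x$ denote $H$ acting on the indicated variable.  We
describe the differential equation $H_yh=H_xh$ by saying that $h$
commutes with $H$.  The delay does not appear in Eq.~\eref{eq:commute},
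so a force that is reversible for one value of $\tau$ is reversible for
all of them.

Sufficiency takes only a few lines.  Let $b=\nabla_y g$ with $g=\ln h$
symmetric, and let $U$ be any smooth function.  By the chain rule, the
two stochastic integrals in Eq.~\eref{eq:A} add up to
$g(X(T),X(T-\tau))-g(X(\tau),X(0))$.  Since $Q(y,x)=\Delta_yh/(2h)$, we
have
\begin{equation}
\label{eq:R}
R(y,x)\equiv\frac{H_yh-H_xh}{h}=Q(x,y)-Q(y,x)+U(y)-U(x).
\end{equation}
With $\rho$ given by Eq.~\eref{eq:rho}, Eq.~\eref{eq:A} therefore becomes
\begin{equation}
\label{eq:AR}
A_T(X)=\ln\rho(\theta X)-\ln\rho(X)
+\int_0^{T-\tau}du\,R\bigl(X(u+\tau),X(u)\bigr).
\end{equation}
For $R=0$, this is Eq.~\eref{eq:boundary}.  Necessity follows from the
general criterion below.

Although the dynamics is non-local, the weight \eref{eq:rho} is local
apart from one factor that joins the two ends.  Measures of this form are
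known as reciprocal processes \cite{Jamison74}.  Kernels that satisfy
$H_yh=H_xh$ are classical in the theory of special functions and
integrable systems \cite{Whittaker,Ruijsenaars09}, and we claim no
novelty for our examples as solutions of this differential equation.

\subsection{Case of several delays}

For a function $z:\R\to\R^d$ that vanishes outside a finite set, define
\begin{equation}
\label{eq:Lambda}
\Lambda(z)=\sum_{s\in\R}\bigl[Q(z^-(s))-Q(z^+(s))\bigr].
\end{equation}
Only finitely many terms are nonzero.  The gradient of $\Lambda$ with
respect to $z(0)$ is
\begin{equation}
\label{eq:ell}
\ell(z)=\sum_{i=0}^n\bigl[(\nabla_{x_i}Q)(z^-(\tau_i))
-(\nabla_{x_i}Q)(z^+(-\tau_i))\bigr].
\end{equation}
Since $\Lambda$ is invariant under time shifts and $\Lambda(0)=0$, the
identities $\Lambda\equiv0$ and $\ell\equiv0$ are equivalent.  The second
one involves only the finitely many variables $z(\tau_i-\tau_j)$, so it
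can be checked by differentiation.  Below, $\nabla g$ denotes the
gradient of $g$ in its first argument.

\begin{theorem}
\label{th:several}
A smooth force with any finite set of delays is reversible if and only if
there are smooth functions $g_i(y,x)=g_i(x,y)$ such that
\begin{equation}
\label{eq:criterion}
b(x_0,\ldots,x_n)=\sum_{i=1}^n\nabla g_i(x_0,x_i)
\qquad\text{and}\qquad \Lambda\equiv0 .
\end{equation}
In that case, one can take $\mu=e^{\Sigma_\tau}W_\tau$.  Then
$P_T^\mu=e^{\Sigma_T}W_T$ for all $T\geq\tau$, where
\begin{eqnarray}
\nonumber
\fl
\Sigma_T(X)&=&\sum_{i=1}^n\left[g_i(X(\tau_i),X(0))
+\int_{\tau_i}^T\nabla g_i(X(u),X(u-\tau_i))\circ dX(u)\right]\\
\label{eq:Sigma}
\fl
&&-\int_0^Tdu\,Q(X^-(u))+\int_{-\tau}^0du\,Q(X^+(u)),
\end{eqnarray}
and $X$ is set to zero outside $[0,T]$.
\end{theorem}

The proof is in \ref{app:criterion}.  The first condition in
Eq.~\eref{eq:criterion} says that the particle interacts with each of its
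past positions through a symmetric pair potential.  The second condition
has no counterpart without delay.

To complete the proof of Theorem~\ref{th:one}, take $n=1$, $z(0)=x$,
$z(\tau)=y$, and $z=0$ elsewhere.  The equation $\Lambda(z)=0$ reads
\begin{equation}
\label{eq:sep}
\fl
Q(y,x)-Q(x,y)=U(y)-U(x),\qquad\text{with}\quad U(x)=Q(x,0)-Q(0,x).
\end{equation}
By Eq.~\eref{eq:R}, this is the commutation relation for $h=e^{g_1}$.  It
also shows how to read $U$ off the force.

\subsection{Steady state and arrow of time}

The successive histories $X(u+\cdot)|_{[0,\tau]}$ form a Markov process.
A \emph{steady state} is an invariant probability measure $\pi$ of this
process, and $\langle\cdot\rangle$ denotes the average over the
corresponding stationary trajectory.

\begin{theorem}
\label{th:steady}
Assume that, for every history, the solution almost surely does not
explode.

(a) Suppose that Eq.~\eref{eq:criterion} holds, and let $Z$ be the total
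mass of the measure $\mu$ of Theorem~\ref{th:several} (or of
Theorem~\ref{th:one}).  A steady state exists if and only if $Z<\infty$.
It is then unique and equal to $\mu/Z$.  From every initial history, the
law of the current history converges to $\mu/Z$ in total variation, and
for each $t>0$, almost surely,
\begin{equation}
\label{eq:ergodic}
\lim_{T\to\infty}\chi_{t,T}=\chi(t)\equiv\langle|X(t)-X(0)|^2\rangle\leq\infty .
\end{equation}

(b) For any smooth force that has a steady state $\pi$, the rate of
irreversibility
\begin{equation}
\label{eq:sigma}
\sigma=\lim_{m\to\infty}\frac{1}{m\tau}
\ln\frac{dP^\pi_{m\tau}}{d(P^\pi_{m\tau}\circ\theta)}
\end{equation}
exists almost surely and is a constant in $[0,\infty]$.  It vanishes if
and only if Eq.~\eref{eq:criterion} holds.

(c) In the setting of (b), let $n=1$ and $b=\nabla_y\ln h$ with $h$
symmetric.  Then $\sigma=\langle R(X(\tau),X(0))\rangle$ for any smooth
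$U$ that makes the function $R$ of Eq.~\eref{eq:R} integrable in the
steady state.
\end{theorem}

The proof is in \ref{app:steady}.  Part (c) says that the mean of the
normalized commutator $R$ measures the arrow of time.

\subsection{Reversible forces in one dimension}

In one dimension, every force without delay is a gradient and hence
reversible.  Delay changes this picture completely.

\begin{theorem}
\label{th:list}
Let $d=1$, and let the smooth force $b$ depend on at least one delayed
position.  Every affine force is reversible.  The non-affine reversible
forces in the following classes are as stated.

(a) There are none of the form $b=q(x_0)+F(x_1,\ldots,x_n)$.

(b) For $n=1$ and $b=q(y)+f(y-x)$ with $f(0)=0$, they are the forces with
$q=0$ and $f$ odd, and the forces
\begin{equation}
\label{eq:tanh}
b=\alpha\tanh\frac{\omega(y-x)}{2}+\beta_+e^{\omega y}+\beta_-e^{-\omega y}
\qquad(\alpha\neq0,\ \omega>0).
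\end{equation}

(c) For $n=1$ and polynomial $b$, they are the forces $f(y-x)$ with $f$
odd, the forces $f(y+x)$, and, up to a shift of the origin, the cubic
forces
\begin{equation}
\label{eq:cubic}
b=y\,(r-\alpha y^2-2\alpha x^2)\qquad(\alpha\neq0,\ r\in\R).
\end{equation}

(d) Non-affine reversible forces that depend on two or more delayed
positions exist if and only if $\tau_i+\tau_j=\tau_k$ for some
$i,j,k\geq1$, where $i=j$ is allowed.
\end{theorem}

The proof is in \ref{app:list}.  Part (a) shows that the Mackey--Glass
and Ikeda forces \cite{Mackey77,Ikeda79}, taken smooth on the whole line
and driven by additive noise, are irreversible for every delay.  The same
holds for the delayed bistable force $b=y-y^3+\kappa x$ with $\kappa\neq0$
\cite{Tsimring01}.  For this force, a suitable $U$ gives
$R=\kappa(xy^3-x^3y)$.  By Theorem~\ref{th:steady}, any steady state with
a finite fourth moment therefore satisfies
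\[
\sigma=\kappa\,\langle X(0)X(\tau)^3-X(0)^3X(\tau)\rangle>0 .
\]
Part (b) covers a particle in an arbitrary trap with an arbitrary
feedback of Pyragas type \cite{Pyragas92}.

\section{Discussion}
\label{sec:discussion}

In Sects.~\ref{sec:msd}--\ref{sec:displacement}, we consider reversible
forces with one delay, for which the Feynman--Kac formula evaluates the
weight \eref{eq:rho}.

\subsection{Time-averaged MSD}
\label{sec:msd}

Let $k_t(x,y)$ be the Gaussian propagator multiplied by the mean of
$\exp(-\int_0^tU)$ over Brownian bridges from $x$ to $y$.  When $U$ is
bounded below, this is the kernel of $e^{-tH}$.  Assume that solutions do
not explode and that
\begin{equation}
\label{eq:Z}
Z=\int dx\,dy\;h(y,x)\,k_\tau(x,y)<\infty .
\end{equation}
By Theorem~\ref{th:steady}, the pair $(X(0),X(\tau))$ has the stationary
density $hk_\tau/Z$.  The stationary density of the position is
\begin{equation}
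\label{eq:p}
p(x)=\frac1Z\int dy\;k_\tau(x,y)\,h(y,x).
\end{equation}
For $0<t<\tau$, the TAMSD of almost every trajectory converges to
\begin{equation}
\label{eq:chi}
\chi(t)=\frac1Z\int dx\,dx'\,dy\;|x'-x|^2\,k_t(x,x')\,k_{\tau-t}(x',y)\,h(y,x).
\end{equation}
At $t=\tau$, the same formula holds with $k_0$ read as a delta function.

Suppose now that $d=1$, that $U$ is a polynomial with $U\to+\infty$ as
$|x|\to\infty$, and that $h$ is a Schwartz function.  The operator $H$
then has simple eigenvalues $E_0<E_1<\ldots$ and real orthonormal
Schwartz eigenfunctions $\psi_j$.  Integrating $H_yh=H_xh$ against
$\psi_j(y)\psi_k(x)$ shows that $h$ is diagonal in this basis:
$h(y,x)=\sum_jh_j\psi_j(y)\psi_j(x)$.  With
$w_j=h_je^{-\tau E_j}/Z$ and $x_{jk}=\int dx\,x\,\psi_j\psi_k$, we get
\begin{equation}
\label{eq:spectral}
\fl
p(x)=\sum_jw_j\psi_j^2(x),\qquad
\chi(t)=2\sum_{j,k}w_j\,x_{jk}^2\bigl(1-e^{-t(E_k-E_j)}\bigr)\qquad(0<t<\tau).
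\end{equation}
The delay enters only through the weights $w_j$, which sum to one.

\subsection{Linear force}

As a check, take $b=-ay-\kappa x$ with $a>|\kappa|$.  Then
$h=\exp(-a(x^2+y^2)/2-\kappa xy)$ and $U=\omega^2x^2/2$, where
$\omega^2=a^2-\kappa^2$.  Inserting the propagator of the harmonic
oscillator into Eq.~\eref{eq:p} gives
\[
\fl
\langle X^2\rangle
=\frac{a\sinh\omega\tau+\omega\cosh\omega\tau}
{2\omega(\omega\sinh\omega\tau+a\cosh\omega\tau+\kappa)}
=\frac{\omega+\kappa\sinh\omega\tau}{2\omega(a+\kappa\cosh\omega\tau)} ,
\]
which is the variance found by K\"uchler and Mensch \cite{Kuchler92}.

\subsection{Nonlinear confining forces}

For the cubic force \eref{eq:cubic} with $\alpha>0$, we have
\begin{equation}
\label{eq:sextic}
\fl
\ln h=\frac r2(x^2+y^2)-\frac\alpha4(x^4+y^4)-\alpha x^2y^2,\qquad
U(x)=\frac{x^2}{2}\bigl[(r-\alpha x^2)^2-\alpha\bigr].
\end{equation}
There is no explosion because $y\,b\leq ry^2$, and $Z$ is finite because
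$h$ is integrable and $U$ is bounded below.  Equation \eref{eq:spectral}
thus holds for all $r$ and $\tau$, with the spectrum of a sextic
oscillator.  For $r>0$, the noiseless equation has fixed points at
$\pm\sqrt{r/(3\alpha)}$, with characteristic equation
$\lambda=-\frac{2r}{3}(1+2e^{-\lambda\tau})$.  A pair of complex roots
crosses the imaginary axis at $\tau=\pi/(\sqrt3\,r)$.  The solution is
exact on both sides of this oscillatory instability.

The force $b=\alpha\tanh\frac{y-x}{2}-\beta\sinh y$, with $\beta>0$,
describes a trapped particle with a saturating feedback.  Here
\[
\fl
h=\cosh^{2\alpha}\Bigl(\frac{y-x}{2}\Bigr)\,e^{-\beta(\cosh x+\cosh y)},\qquad
2U(x)=\beta^2\sinh^2x-\beta(2\alpha+1)\cosh x .
\]
Since $y\,b\leq|\alpha y|$, Eqs.~\eref{eq:p} and \eref{eq:chi} apply for
the same reasons.

An infinite-dimensional family is obtained in any dimension as follows.
Let $U=|x|^2/2+U_1$, where $U_1$ is smooth with bounded gradient, and
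take $h=k_\beta$ for some $\beta>0$.  This kernel is smooth, positive and
symmetric, and $H_yh=H_xh=-\partial_\beta k_\beta$.  It equals the
harmonic propagator times the mean of $\exp(-\int U_1)$ over a Gaussian
bridge.  The end points enter the bridge only through its mean, which is
linear in them.  The force is therefore a linear function plus a bounded
one, and there is no explosion.  Equation \eref{eq:p} becomes
\begin{equation}
p(x)=k_{\beta+\tau}(x,x)\big/\,{\rm Tr}\,e^{-(\beta+\tau)H}.
\end{equation}
The delayed classical particle samples the quantum thermal density at
inverse temperature $\beta+\tau$.  By Eq.~\eref{eq:sep}, the force
determines $U$ up to a constant, and it is nonlinear unless $U$ is
quadratic.

\subsection{Limiting case $\tau\to\infty$}

Under the assumptions of Eq.~\eref{eq:spectral}, we have $h_0>0$, because
$h$ is positive and $\psi_0$ has constant sign.  As $\tau\to\infty$ at
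fixed $t$, only the term $j=0$ survives:
\[
p(x)\to\psi_0^2(x),\qquad
\chi(t)\to2\sum_kx_{0k}^2\bigl(1-e^{-t(E_k-E_0)}\bigr).
\]
These are the density and the MSD of a diffusion \emph{without} memory in
the force $\psi_0'/\psi_0$.  A long delay is thus invisible in the TAMSD
at short lag times, apart from this renormalization of the force.

\subsection{Feedback on the displacement}
\label{sec:displacement}

Let $b=-\nabla V(y-x)$ in any dimension, where $V$ is even and $\nabla V$
grows at most linearly.  Then $h=e^{-V(y-x)}$ and $U=0$.  The mass $Z$ is
infinite by translation invariance, so we consider histories up to
translation.  The measure $\mu$ is the product of Lebesgue measure and an
invariant measure for these reduced histories.  The latter is finite if
\begin{equation}
\label{eq:pS}
\exp\left(-V(\xi)-\frac{|\xi|^2}{2\tau}\right)
\end{equation}
is integrable, and the proof of Theorem~\ref{th:steady}(a) then applies
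to the reduced histories.  In the steady state, the displacement
$\xi=X(\tau)-X(0)$ has a density proportional to \eref{eq:pS}, and the
path in between is a Brownian bridge.  Hence
\begin{equation}
\label{eq:ballistic}
\chi(t)=t\,d+\bigl(\langle|\xi|^2\rangle-\tau d\bigr)\frac{t^2}{\tau^2}
\qquad(0\leq t\leq\tau).
\end{equation}
This example is a continuous counterpart of Pinsky's walk
\cite{Pinsky16}, and a weight of the form \eref{eq:pS} was used as an
approximation for phase oscillators in \cite{DHuys14}.  Kopp and Klapp
simulated the planar case with a Gaussian $V$ and fitted the MSD by a
diffusive term plus a ballistic term \cite{Kopp23}.  Equation
\eref{eq:ballistic} shows that this form is exact in the steady state for
$t\leq\tau$, and it gives the ballistic coefficient as a quadrature.

\subsection{Dimensional units}
\label{sec:units}

A general diffusion coefficient is recovered by applying the results to
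$X/\sqrt{2D}$.  In the original units, the criterion \eref{eq:criterion}
holds with $Q=\frac12|b|^2+D\,\nabla_{x_0}\cdot b$.  For one delay, one
has $h=e^{g_1/(2D)}$ and $H=-D\Delta+U/(2D)$, with $U$ given by
Eq.~\eref{eq:sep}.  The lists in Theorem~\ref{th:list}(a)--(c) are
unchanged by this rescaling, so the forces they contain are reversible at
every noise strength.  In contrast, the forces built from $h=k_\beta$ are
constructed for one value of $D$.

\section*{Conclusion}

We have characterized time reversibility for overdamped Langevin
equations with additive white noise, a smooth force and finitely many
fixed delays.  The force must derive from symmetric pair potentials and
satisfy one further differential identity.  For one delay, this identity
is a commutation relation with a Schr\"odinger operator.  When solutions
do not explode and the weight \eref{eq:rho} is normalizable, it yields
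the steady state and the long-record TAMSD for lag times up to the delay.
The known linear solution corresponds to the harmonic oscillator.  The
nonlinear solutions provide exact tests for approximation schemes.

Several questions remain open.  For lag times longer than the delay, the
TAMSD is an average with the explicit weight \eref{eq:Sigma}, but we have
no closed form for it, nor for its distribution at finite $T$.  The
steady states of irreversible equations are not determined by our
results.  Distributed delays, inertia and multiplicative noise have not
been treated.

\appendix

\section{Proof of the criterion}
\label{app:criterion}

\subsection{Sufficiency}

Assume Eq.~\eref{eq:criterion}.  Equations \eref{eq:M} and
\eref{eq:Sigma} give $\Sigma_T=\Sigma_\tau+M_T$, where $\Sigma_\tau$
depends only on the history.  It thus suffices to show that
$\Sigma_T(\theta X)=\Sigma_T(X)$.

Under time reversal, the $i$th bracket in Eq.~\eref{eq:Sigma} becomes
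\[
g_i(X(T-\tau_i),X(T))-\int_0^{T-\tau_i}\nabla g_i(X(u),X(u+\tau_i))\circ dX(u).
\]
This equals the original bracket, by the symmetry of $g_i$ and the chain
rule for $u\mapsto g_i(X(u),X(u-\tau_i))$ on $[\tau_i,T]$.

The second line of Eq.~\eref{eq:Sigma} becomes
$-\int_0^TQ(X^+)\,du+\int_T^{T+\tau}Q(X^-)\,du$.  Its change is therefore
\[
\fl
K(X)=\int_0^{T+\tau}Q(X^-)\,du-\int_{-\tau}^TQ(X^+)\,du
=\int_\R\bigl[Q(X^-)-Q(X^+)\bigr]du .
\]
Differentiating and shifting the integration variable in each term, we
get
\[
\frac{d}{d\lambda}K(\lambda X)
=\int_\R du\;X(u)\cdot\ell\bigl(\lambda X(u+\cdot)\bigr)=0 .
\]
Hence $K(X)=K(0)=0$, as required.

\subsection{Necessity}

Let $P_T^\mu$ be invariant under $\theta$ for $T=3\tau$.

We first show that $\mu$ has a density.  The Girsanov density is
positive, and a Brownian motion started at time $\tau$ has an everywhere
positive density at time $2\tau$.  The law under $P_T^\mu$ of the last
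piece $X|_{[2\tau,3\tau]}$ is therefore equivalent to $W_\tau$.  By
reversibility, so is the law of the first piece.  That law is $\mu$
multiplied by the positive probability of no explosion.  Since $\mu$ is
$\sigma$-finite, we obtain $\mu=\rho\,W_\tau$ with $0<\rho<\infty$, and
Eq.~\eref{eq:boundary} holds.

We now vary the middle of the trajectory.  Let
$S=\{\tau_i-\tau_j:0\leq i,j\leq n\}$, and choose a closed interval
$I\subset(\tau,2\tau)$ so short that the intervals $s+I$, $s\in S$, are
disjoint.  By Lemma~\ref{lem:cut}, we may treat $Y=(Y_s)_{s\in S}$ as a
Brownian motion whose position has full support.  Let $\varphi$ be a
smooth $\R^d$-valued function supported in the interior of $I$.  The
shift $X\mapsto X+\lambda\varphi$ preserves null sets, by the
Cameron--Martin theorem.  It also leaves the right-hand side of
Eq.~\eref{eq:boundary} unchanged.  For each $\lambda$, we thus have
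$A_T(X+\lambda\varphi)=A_T(X)$ almost surely.

The difference $A_T(X+\lambda\varphi)-A_T(X)$ is a finite sum of
integrals over $I$, against $\circ\,dY$ and $du$, of smooth functions of
$(\lambda,u,Y(u))$.  Write them in It\^o form, divide by $\lambda$, and
let $\lambda\to0$.  The integrands converge uniformly on $I$ along almost
every path, so the integrals converge in probability.  Let
$J_i=\partial b/\partial x_i$ be the Jacobian matrices.  After an
integration by parts in the terms containing $\varphi'$, we obtain
$\int_I\varphi\cdot dE=0$ almost surely, where
\begin{eqnarray*}
\fl
dE(u)&=&\sum_{i=0}^n\Bigl[J_i^{\top}(X^-(u+\tau_i))\circ dX(u+\tau_i)
+J_i^{\top}(X^+(u-\tau_i))\circ dX(u-\tau_i)\Bigr]\\
\fl
&&-\,d\bigl[b(X^-(u))+b(X^+(u))\bigr]-\ell(X(u+\cdot))\,du .
\end{eqnarray*}
By the chain rule, $dE=\sum_s\Gamma_s(Y)\circ dY_s-\ell(Y)\,du$.  As
functions of $z=(z(s))_{s\in S}$, the coefficients are
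\begin{eqnarray*}
\Gamma_0&=&(J_0^{\top}-J_0)(z^-(0))+(J_0^{\top}-J_0)(z^+(0)),\\
\Gamma_{-\tau_i}&=&J_i^{\top}(z^+(-\tau_i))-J_i(z^-(0)),\\
\Gamma_{\tau_i}&=&J_i^{\top}(z^-(\tau_i))-J_i(z^+(0))\qquad(i=1,\ldots,n),
\end{eqnarray*}
and $\Gamma_s=0$ for all other $s$.

Using a countable dense family of functions $\varphi$, we see that the
continuous semimartingale $E$ is almost surely constant on $I$.  Its
quadratic variation $\int_I\sum_s\|\Gamma_s(Y)\|^2du$ must vanish.  Since
$Y(u)$ has full support, all $\Gamma_s$ vanish identically.  Then
$dE=-\ell(Y)\,du$, so $\ell\equiv0$ as well.  This is the second
condition in Eq.~\eref{eq:criterion}.

It remains to find the pair potentials.  Taking $z$ even in $\Gamma_0=0$
shows that $J_0$ is symmetric.  Next, $z^+(-\tau_i)$ involves no time
earlier than $-\tau_i$.  The identity $\Gamma_{-\tau_i}=0$ thus shows
that $J_i$ does not depend on $x_j$ for $j>i$.  All mixed derivatives of
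$b$ in two different delayed positions therefore vanish, and
$b=\sum_{i=1}^nb_i(x_0,x_i)$ with
\[
b_i(x_0,x_i)=b(x_0,0,\ldots,x_i,\ldots,0)-\frac{n-1}{n}\,b(x_0,0,\ldots,0).
\]
The matrix $\partial_yb_i(y,x)$ is symmetric because $J_0$ is.  The
identity $\Gamma_{-\tau_i}=0$ now reads
$\partial_xb_i(y,x)=[\partial_yb_i(x,y)]^{\top}$.  Together, these facts
say that the differential form $b_i(y,x)\cdot dy+b_i(x,y)\cdot dx$ on
$\R^{2d}$ is closed.  Let $g_i$ be a primitive.  The form is invariant
under the exchange of $x$ and $y$, so $g_i(y,x)-g_i(x,y)$ is constant.
The constant is zero, as one sees by setting $x=y$.  This proves the
first condition in Eq.~\eref{eq:criterion}.

\section{Steady state and rate of irreversibility}
\label{app:steady}

The pieces $\eta_m=X(m\tau+\cdot)|_{[0,\tau]}$ form a Markov chain, whose
kernel we denote by $\Pi$.  As shown in \ref{app:criterion}, every
measure $\Pi^2(\eta,\cdot)$ is equivalent to $W_\tau$.  We use Doob's
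theorem in the following form \cite{Kulik15}.  If a Markov kernel $\Pi$
on a Polish space has an invariant probability measure $\pi$, and the
measures $\Pi^2(\eta,\cdot)$ are all equivalent, then $\pi$ is unique and
$\Pi^m(\eta,\cdot)\to\pi$ in total variation for every $\eta$.  In our
case, any steady state is consequently unique, ergodic and equivalent to
$W_\tau$.

\emph{(a)} In the absence of explosion, the first history has law $\mu$
under $P_T^\mu$.  By reversibility, the last history has the reversed
law.  This is again $\mu$, by the case $T=\tau$.  Hence $\mu$ is
invariant, and $\mu/Z$ is a steady state if $Z<\infty$.  Conversely, let
$\pi$ be a steady state, and choose a set $C$ with $0<\mu(C)<\infty$.
Then $\pi(C)>0$, and Fatou's lemma gives
\[
\mu(C)=\lim_{m\to\infty}\int\mu(d\eta)\,\Pi^m(\eta,C)\geq Z\,\pi(C),
\]
so that $Z<\infty$.  Convergence extends from multiples of $\tau$ to all
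times, because the total variation distance to $\pi$ cannot increase.

Birkhoff's theorem gives Eq.~\eref{eq:ergodic} for $\pi$-almost every
initial history.  From any initial history, the law of $\eta_2$ is
equivalent to $\pi$, and the part of the trajectory before time $2\tau$
does not affect the limit.  So Eq.~\eref{eq:ergodic} holds from every
history.

\emph{(b)} Both measures in Eq.~\eref{eq:sigma} are equivalent to
$W_{m\tau}$.  Under the reversed measure, the pieces also form a
stationary Markov chain, with a marginal $\tilde\pi$ and a kernel
$\tilde\Pi$ that do not depend on $m$.  The logarithm in
Eq.~\eref{eq:sigma} is thus
\[
\ln\frac{d\pi}{d\tilde\pi}(\eta_0)+\sum_{j=0}^{m-2}
\ln\frac{d\Pi(\eta_j,\cdot)}{d\tilde\Pi(\eta_j,\cdot)}(\eta_{j+1}).
\]
The mean of each summand is the $\pi$-average of the relative entropy of
$\Pi(\eta,\cdot)$ with respect to $\tilde\Pi(\eta,\cdot)$.  It is well
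defined in $[0,\infty]$, and it equals $\tau\sigma$ by Birkhoff's
theorem.

If $\sigma=0$, the two kernels agree almost everywhere.  Then $\tilde\pi$
is invariant for $\Pi$, so $\tilde\pi=\pi$ by uniqueness.  Hence
$P^\pi_{3\tau}$ is invariant under $\theta$, which implies
Eq.~\eref{eq:criterion} by \ref{app:criterion}.  Conversely,
Eq.~\eref{eq:criterion} gives $\pi=\mu/Z$ by (a), and then $\sigma=0$.

\emph{(c)} Let $\rho_\pi$ be the density of $\pi$.  With $T=m\tau$, the
logarithm in Eq.~\eref{eq:sigma} equals
$A_T(X)+\ln\rho_\pi(X)-\ln\rho_\pi(\theta X)$.  By Eq.~\eref{eq:AR}, it
differs from $\int_0^{T-\tau}R\,du$ by finite functions of the first and
last histories.  The laws of these histories do not depend on $T$, so the
difference divided by $T$ tends to zero in probability.  Birkhoff's
theorem completes the proof.

\section{Classification in one dimension}
\label{app:list}

An affine force clearly has the pair form required by
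Eq.~\eref{eq:criterion}.  In $\Lambda$, the linear terms cancel.  So do
the quadratic ones, since
$\sum_sz(s-\tau_i)z(s-\tau_j)=\sum_sz(s+\tau_i)z(s+\tau_j)$.  Affine
forces are therefore reversible.

Now let $b$ be reversible, and set $c_i=\partial_x\partial_yg_i$.  Each
$c_i$ is symmetric, and $\partial b/\partial x_i=c_i(x_0,x_i)$.  Delays on
which $b$ does not depend can be dropped without affecting
Eq.~\eref{eq:criterion}, so we assume that no $c_i$ vanishes identically.
Only two terms of $\Lambda$ contain both $y=z(0)$ and $x=z(-\tau)$.
Differentiating in these variables and setting the others to zero gives
\begin{equation}
\label{eq:wave}
\fl
\frac12\partial_y^2c_n+\partial_y\bigl[b(y,0,\ldots,0,x)\,c_n\bigr]
=\frac12\partial_x^2c_n+\partial_x\bigl[b(x,0,\ldots,0,y)\,c_n\bigr].
\end{equation}

\subsection{Additive forces}

If $b=q(x_0)+F(x_1,\ldots,x_n)$, then $c_i(y,x)$ does not depend on $y$.
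By symmetry it is constant, so $F$ is affine.  Equation \eref{eq:wave}
reduces to $q'(y)=q'(x)$, so $q$ is affine too.  This proves (a).

\subsection{Trap with feedback on the displacement}

For $b=q(y)+f(y-x)$ with $f(0)=0$, the pair form is equivalent to $f$
being odd.  Equation \eref{eq:sep} is then equivalent to the existence of
a smooth function $w$ with
\begin{equation}
\label{eq:functional}
f(y-x)\,[q(x)+q(y)]=w(y)-w(x).
\end{equation}
This holds if $q\equiv0$.  Otherwise, put $y=v+s/2$ and $x=v-s/2$, and
expand in $s$.  The first order gives $w'=2f'(0)q$.

If $f'(0)=0$, then $w$ is constant.  Hence $q(x+s)=-q(x)$ for all $x$ and
all $s$ in an interval on which $f\neq0$.  Differentiating in $s$ gives
$q'\equiv0$ and then $q\equiv0$, a contradiction.

So $f'(0)\neq0$, and the third order gives $q''=\omega^2q$ with
$\omega^2=-2f'''(0)/f'(0)$.  For such a function $q$,
Eq.~\eref{eq:functional} is equivalent to
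\[
f(s)\cosh(\omega s/2)=\frac{2f'(0)}{\omega}\sinh(\omega s/2).
\]
For $\omega^2<0$, this fails at $s=\pi/|\omega|$.  For $\omega=0$, it
reads $f(s)=f'(0)s$, and $b$ is affine.  For $\omega^2>0$, it gives
exactly Eq.~\eref{eq:tanh}.  This proves (b).

\subsection{Polynomial forces}

The forces listed in (c) have the pair form and satisfy
Eq.~\eref{eq:sep}, with $U=0$ or with $U$ from Eq.~\eref{eq:sextic}.
Conversely, a non-affine reversible polynomial force is $b=g_y$, where
$g$ is a symmetric polynomial of degree $N\geq3$ and subscripts denote
derivatives.  Equation \eref{eq:sep} reads
\begin{equation}
\label{eq:poly}
g_y^2-g_x^2+g_{yy}-g_{xx}=2U(y)-2U(x),
\end{equation}
with a polynomial $U$.  Call a monomial \emph{mixed} if it is divisible
by $xy$.  The right-hand side contains no mixed monomial.  Let
$G=\sum_ja_jx^jy^{N-j}$ be the leading homogeneous part of $g$, so that
$a_j=a_{N-j}$, and put $m=N-1\geq2$.  For some constant $\gamma$, we have
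\begin{equation}
\label{eq:top}
G_y^2-G_x^2=\gamma\,(y^{2m}-x^{2m}).
\end{equation}

Suppose first that $\gamma=0$.  Then $G=a_0(y+\ve x)^N$ with $\ve=\pm1$.
With $\partial_\pm=\partial_y\pm\ve\partial_x$, the left-hand side of
Eq.~\eref{eq:poly} is $(\partial_+g)(\partial_-g)+\partial_+\partial_-g$.
If $\partial_-g\neq0$, its leading part is nonzero and divisible by
$(y+\ve x)^2$.  But the leading part of the right-hand side is a multiple
of some $y^k-x^k$, which has no repeated factor.  Thus $\partial_-g=0$,
and $g$ is a function of $y+\ve x$.  For $\ve=-1$, this function is even
by symmetry.  These are the first two families in (c).

Suppose now that $\gamma\neq0$.  Set $x=s$ and $y=1$, and let
$L_\pm(s)=G_y\pm G_x$.  These polynomials have degree at most $m$, and
their product is $\gamma(1-s^{2m})$.  The roots of $L_+$ are therefore
$m$ distinct roots of unity of order dividing $2m$, and
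$-L_+'(0)/L_+(0)$ is the sum of their inverses.  The projection of such a
sum on any direction is largest for $m$ consecutive roots.  Hence
\begin{equation}
\label{eq:roots}
\left|\frac{L_+'(0)}{L_+(0)}\right|\leq\frac{1}{\sin(\pi/2m)}<m .
\end{equation}
Let $j\geq1$ be the smallest index with $a_j\neq0$.  If $j\geq2$, then
$\gamma=N^2a_0^2$, so $a_0\neq0$.  There are four cases.

\emph{Case $j=1$.}  The coefficient of $s$ in Eq.~\eref{eq:top} gives
$2a_2=Nma_0$.  Then $L_+'(0)=ma_1+2a_2=mL_+(0)$, which contradicts
Eq.~\eref{eq:roots}.

\emph{Case $3\leq j<N$.}  The coefficient of $s^j$ on the left of
Eq.~\eref{eq:top} is $2N(N-j)a_0a_j\neq0$, while on the right it is zero.

\emph{Case $j=N$.}  Here $G=a_0(x^N+y^N)$.  Since $b$ depends on $x$, the
polynomial $g$ contains mixed monomials.  Let $C$ be the sum of those of
highest degree, and let $l<N$ be that degree.  The mixed terms of degree
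$m+l-1$ in Eq.~\eref{eq:poly} are $2Na_0(y^mC_y-x^mC_x)$, and they must
vanish.  So $x^m$ divides the nonzero polynomial $C_y$, whose degree is
$l-1<m$.  This is impossible.

\emph{Case $j=2$.}  The coefficient of $s^2$ in Eq.~\eref{eq:top} gives
$2a_2=N(N-2)a_0$, so that $L_+'(0)/L_+(0)=m-1$.  For $m\geq4$, concavity
of the sine gives $1/\sin(\pi/2m)\leq2m/3<m-1$, which contradicts
Eq.~\eref{eq:roots}.  For $m=2$, symmetry gives $a_2=a_1=0$, which
contradicts $j=2$.  Only $m=3$ remains, and then
$G=-\frac\alpha4(x^4+4x^2y^2+y^4)$ with $\alpha\neq0$.

In this last situation, a shift of the origin removes the term $xy(x+y)$
from $g$.  Up to a constant, we are left with
\[
g=G+e_3(x^3+y^3)+e_2\,xy+\frac r2(x^2+y^2)+e_1(x+y).
\]
The mixed terms of degree five in Eq.~\eref{eq:poly} are
$12\alpha e_3x^2y^2(x-y)$, so $e_3=0$.  Those of degree four are then
$2\alpha e_2xy(y^2-x^2)$, so $e_2=0$.  Those of degree three are then
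$4\alpha e_1xy(y-x)$, so $e_1=0$.  We arrive at Eq.~\eref{eq:cubic},
which proves (c).

\subsection{Two or more delays}

If $\tau_i+\tau_j=\tau_k$, take $b=x_i+x_j+f(x_0+x_k)$ with any smooth
non-affine $f$.  This force has the pair form.  It also satisfies
$Q(z^-(s))=Q(z^+(s-\tau_k))$, so $\Lambda\equiv0$ and it is reversible.

Assume now that no such relation holds, and that $b$ is reversible and
depends on $n\geq2$ delayed positions.  For $1\leq i<j$, we have
$\partial_{x_i}\partial_{x_j}Q=c_i(x_0,x_i)\,c_j(x_0,x_j)$.  A derivative
of $Q$ in three different variables thus vanishes unless one of them is
$x_0$.  Differentiate $\Lambda$ in $z(0)$, $z(-\tau_i)$ and $z(-\tau_j)$.
A term $Q(z^-(s))$ contributes only for $s=0$.  A term $Q(z^+(s))$ could
contribute only for $s=-\tau_j$, and only if $\tau_j-\tau_i$ were a
delay, which is excluded.  Therefore
\begin{equation}
\label{eq:three}
\partial_y\bigl[c_i(y,x)\,c_j(y,x')\bigr]=0\qquad(1\leq i<j\leq n).
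\end{equation}

Equation \eref{eq:wave} is a homogeneous linear wave equation for $c_n$,
with smooth lower-order coefficients.  By uniqueness for its Cauchy
problem \cite{Courant}, a solution that vanishes for all $x$ and for $y$
in an interval vanishes everywhere.  So $c_n$ vanishes on no such strip.
For each $i<n$, we can thus find $x$, $x'$ and $y$ with
$c_i(y,x)\,c_n(y,x')\neq0$.  By Eq.~\eref{eq:three}, neither factor
vanishes for any $y$.  Using Eq.~\eref{eq:three} again, and then
symmetry, we obtain
\[
c_n(y,x)=\alpha_n\,\phi(y)\phi(x),\qquad
c_i(y,x)=\frac{\alpha_i}{\phi(y)\phi(x)}\quad(i<n),
\]
where $\phi$ is smooth and never zero, and all $\alpha_i\neq0$.

If $n\geq3$, Eq.~\eref{eq:three} with $i=1$ and $j=2$ shows that $\phi$
is constant.  If $n=2$, differentiate $\Lambda$ in $x=z(-\tau_1)$ and
$x'=z(-\tau_2)$.  Since $\tau_2-\tau_1$ is not a delay, only $Q(z^-(0))$
and $Q(z^+(-\tau_1-\tau_2))$ contribute.  This gives
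$\phi(x')/\phi(x)=\phi(x)/\phi(x')$, so $\phi$ is again constant.

All the $c_i$ are therefore constant.  The force then has the additive
form of part (a), and so it is affine.  This proves (d).

\vskip 5mm
\end{document}
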